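# A Short Convergence Proof for Set-Based Multiobjective Search on Finite Decision Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— The main theorem of Zitzler, Thiele, and Bader on set-based multiobjective optimization concerns a hill climber on solution sets that uses random mutation only. It states that the current set is optimal with probability tending to one, provided that the decision space is finite, the set preference relation is a $k$-greedy preorder, and the mutation operator is exhaustive and does not change over time. This paper proves the theorem from one inequality and the convergence of bounded monotone sequences. The inequality is familiar from the theory of Markov chains. Applied directly to the distribution of the current set, it makes recurrence arguments, uniform time horizons, and spectral estimates unnecessary. Under the same assumptions, the argument also covers an additional heuristic mutation whose output is accepted only when it is strictly better. A short proof of the same authors' theorem on sequences of preference relations is included.**

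***Index Terms*— Convergence, evolutionary algorithms, multiobjective optimization, set preference relations.**

## I. Introduction

Many multiobjective optimizers maintain a set of solutions and try to replace it by a better one. Zitzler, Thiele, and Bader [13] made this view precise by expressing the user's preferences as a preorder on solution sets. They also proposed a hill climber for such preorders, the set preference algorithm for multiobjective optimization (SPAM). Its guarantee is the convergence theorem [13, Theorem 4.3], which we regard as the main theorem of that paper. A second result [13, Theorem 2.7] supplies preorders on which the algorithm can be run.

Convergence of elitist search on finite partially ordered sets was studied by Rudolph [11] and by Rudolph and Agapie [12], whose approach is followed in [13]. For certain archiving algorithms, one can exploit that an abandoned archive is never revisited [8], [9]. SPAM does not have this property, since it may move back and forth between indifferent sets. Its convergence is an instance of absorption in a finite Markov chain, for which several proofs exist. The usual one divides time into blocks with a common success probability [5], [7]. Others use the spectral radius [6], the transience of states [2], or a maximum principle, cf. [3].

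The argument given here is more direct. The probability of having reached an optimal set is nondecreasing and bounded, so its increments tend to zero. These increments dominate, up to a constant factor, the probability of being at any given nonoptimal set. On this basis, the present paper:

1) proves the convergence theorem with its original assumptions, namely a finite decision space, a $k$-greedy preorder, and a fixed exhaustive random mutation as the only operator;
2) extends the proof to SPAM with heuristic mutation, assuming either a strict acceptance test or a memoryless heuristic that, on every nonoptimal set, returns a non-indifferent set with positive probability; and
3) proves the theorem on sequences of preference relations without the three auxiliary lemmas used in [13].

The ingredients are classical. The closest earlier work known to us is by Rosenthal [10], who uses the same inequality to show that left eigenvectors for eigenvalues of modulus one vanish on transient states. What we contribute is to apply it to the distribution of the current set, where it finishes the proof at once. The third item rests on the standard first-difference argument for lexicographic orders [1], [4], and there we claim a simplification only relative to [13].

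Section II fixes the terminology for set preference relations. Section III describes the algorithm, proves the convergence results, and compares the proof with the known ones. No result from the literature is used in any proof.

## II. Set Preference Relations

### A. Basic Terms

Let $\mathcal X$ be a finite set of solutions, $\Psi$ a family of subsets of $\mathcal X$, and $\Psi_m$ the family of its members with at most $m$ elements. A *set preference relation* is a preorder $\preccurlyeq$ on $\Psi$, i.e., a reflexive and transitive relation. Smaller sets in this order are better.

We write $A\prec B$ if $A\preccurlyeq B$ and $B\not\preccurlyeq A$. We write $A\equiv B$, and call the two sets *indifferent*, if both $A\preccurlyeq B$ and $B\preccurlyeq A$. The relation is *total* if any two sets are comparable. By transitivity,

$$
(C\prec B\preccurlyeq A)\ \text{ or }\ (C\preccurlyeq B\prec A)\quad\Longrightarrow\quad C\prec A. \tag{1}
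$$

A set $A\in\Psi_m$ is *minimal*, or optimal, if no $C\in\Psi_m$ satisfies $C\prec A$. Hence (1) gives, for $A,B\in\Psi_m$,

$$
A\text{ minimal and }B\preccurlyeq A\quad\Longrightarrow\quad B\text{ minimal}. \tag{2}
$$

### B. Refinements

This subsection concerns the construction of preference relations and is not needed for the convergence proof. A relation $\preccurlyeq'$ *refines* $\preccurlyeq$ if $A\prec B$ always implies $A\prec' B$. It *weakly refines* $\preccurlyeq$ if $A\prec B$ always implies $A\preccurlyeq' B$.

*Definition 2.1:* Let $S=(\preccurlyeq^1,\dots,\preccurlyeq^\ell)$ be a sequence of relations on $\Psi$. We put $A\preccurlyeq_S B$ if there is an index $i\le \ell$ such that:

1) $A\equiv^j B$ for all $j<i$; and
2) either $i<\ell$ and $A\prec^i B$, or $i=\ell$ and $A\preccurlyeq^\ell B$.

The following result is [13, Theorem 2.7]. Its proof can be found in the Appendix.

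*Theorem 2.2:* If, for some $h\le\ell$, the relation $\preccurlyeq^h$ refines $\preccurlyeq$ and all $\preccurlyeq^j$ with $j<h$ weakly refine $\preccurlyeq$, then $\preccurlyeq_S$ refines $\preccurlyeq$. If all $\ell$ relations are preorders, then $\preccurlyeq_S$ is a preorder. If all are total preorders, then $\preccurlyeq_S$ is a total preorder.

In [13], the hypotheses of the last two assertions are printed without the final relation of the sequence. That relation must be included, as it is in [13, Lemmas A.1 and A.2], since $\preccurlyeq_S$ equals $\preccurlyeq^1$ when $\ell=1$.

## III. Convergence of Set-Based Search

### A. The Algorithm

Let $\Omega\subseteq\Psi_m$ be the family of sets that can serve as the current set. The definitions in [13] refer to $\Psi_m$ and the proof there to the sets with exactly $m$ elements; nothing below depends on this choice. Both mutation operators in Algorithm 1 map $\Omega$ to $\Omega$, and the initial set may have any distribution.

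**Algorithm 1** SPAM without termination, after [13]

```
1: choose an initial set P in Ω
2: loop
3:     P'  ← randomSetMutation(P)
4:     P'' ← heuristicSetMutation(P)
5:     if P'' ≼ P then P ← P''
6:     else if P' ≼ P then P ← P'
```

The convergence theorem of [13] is stated for random mutation alone. We call this variant *basic SPAM*: lines 4 and 5 are omitted, and $P'$ is accepted whenever $P'\preccurlyeq P$. In [13], the variant is described by letting the heuristic return $P$. Taken literally, this would make line 5 succeed in every iteration and freeze the run. The transition graph used in the proof there shows that basic SPAM is what is meant.

A set $B\in\Omega$ is a *$k$-exchange* of $A\in\Omega$ if it arises from $A$ by removing $k$ distinct members and then inserting $k$ distinct solutions. The random operator uses fresh random choices in every call, and on input $A$ it returns $B$ with a fixed probability $\mu(A,B)$. The two hypotheses of the theorem, [13, Definitions 4.1 and 4.2], can be expressed as follows.

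*Definition 3.1:* A *route* from $A$ is a sequence $A=A_0,A_1,\dots,A_d$ in $\Omega$ that ends in a minimal set and in which each $A_{j+1}$ is a $k$-exchange of $A_j$ with $A_{j+1}\preccurlyeq A_j$. The relation $\preccurlyeq$ is *$k$-greedy* if there is a route from every $A\in\Omega$.

*Definition 3.2:* The random set mutation is *exhaustive* if $\mu(A,B)>0$ whenever $B$ is a $k$-exchange of $A$.

Let $P^t$ denote the current set at the start of iteration $t$, so that $P^{t+1}\preccurlyeq P^t$ for all $t\ge1$. The algorithm *converges* if $\Pr(P^t\text{ is not minimal})\to0$ as $t\to\infty$.

### B. Convergence Results

We can now state and prove [13, Theorem 4.3].

*Theorem 3.3:* Let $\mathcal X$ be finite, let $\preccurlyeq$ be a $k$-greedy preorder, and let the random set mutation be exhaustive. Then basic SPAM converges.

*Proof:* By (2), the events "$P^t$ is minimal" increase with $t$, so their probabilities $s_t$ converge.

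Fix a nonminimal $A\in\Omega$ and a route $A_0,\dots,A_d$ from $A$. Whenever the run is at $A$, its next $d$ mutations produce this route with probability $c=\prod_{j<d}\mu(A_j,A_{j+1})>0$, and they are then all accepted. A run that does so from time $t$ is nonminimal at time $t$ and minimal at time $t+d$. Therefore

$$
c\,\Pr(P^t=A)\ \le\ s_{t+d}-s_t\ \longrightarrow\ 0. \tag{3}
$$

Thus $\Pr(P^t=A)\to0$. Summing over the finitely many nonminimal sets $A$ proves the theorem. ■

The same inequality bounds the running time. Write $d_A$ and $c_A$ for the length and the probability of the route chosen for $A$.

*Corollary 3.4:* Under the assumptions of Theorem 3.3, the expected number of indices $t$ for which $P^t$ is not minimal is at most $\sum_A d_A/c_A$, where $A$ ranges over the nonminimal members of $\Omega$. In particular, with probability one, $P^t$ is minimal for all sufficiently large $t$.

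*Proof:* For every $N$,

$$
\sum_{t=1}^N(s_{t+d}-s_t)=\sum_{j=1}^d(s_{N+j}-s_j)\le d.
$$

Hence (3) gives $\sum_t\Pr(P^t=A)\le d_A/c_A$. Now sum over $A$. ■

### C. Heuristic Set Mutation

After their theorem, the authors of [13] state informally that convergence persists when the heuristic operator is switched on. This requires a further condition, because a heuristic that always returns its input blocks line 6 forever. Either of the following two conditions suffices, and the first allows the heuristic to have unlimited memory.

*Theorem 3.5:* Let $\mathcal X$ be finite, let $\preccurlyeq$ be a $k$-greedy preorder, and let the random set mutation be exhaustive. Then Algorithm 1 converges in each of the following cases.

1) Line 5 tests $P''\prec P$ instead of $P''\preccurlyeq P$. The heuristic may depend on the entire past of the run, but not on the random choices of later iterations.
2) Line 5 is unchanged. The heuristic uses its own fresh random choices, and its output distribution depends only on its input. On every nonminimal input $A$, it returns a set not indifferent to $A$ with positive probability.

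*Proof:* Fix a nonminimal $A\in\Omega$ and a route $A_0,\dots,A_d$ from $A$, cut off at its first minimal set. We have $A_d\prec A$, since $A\preccurlyeq A_d$ would make $A$ minimal by (2). By (1), the events "$P^t\prec A$" increase with $t$, so their probabilities $r_t$ converge.

Let $E_t$ be the event that, for each $0\le j<d$, the random choices of iteration $t+j$ would make the random operator return $A_{j+1}$ on input $A_j$. In case 2), require in addition that the heuristic of that iteration would return a set not indifferent to $A_j$ on this input. Since the random choices are fresh, $E_t$ is independent of $P^t$, and its probability is a constant $c>0$ that does not depend on $t$.

Suppose that $P^t=A$ and that $E_t$ occurs. If the run is at $A_j$ at time $t+j$, where $j<d$, then either line 5 accepts a set strictly better than $A_j$, or line 6 moves to $A_{j+1}$. So within $d$ iterations the run reaches a set strictly better than $A$, either through line 5 or at $A_d$. Hence $P^{t+d}\prec A$, whereas $P^t\not\prec A$. It follows that

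$$
c\,\Pr(P^t=A)\ \le\ r_{t+d}-r_t\ \longrightarrow\ 0,
$$

and summing over the nonminimal sets $A$ completes the proof. ■

### D. Comparison With Known Proofs

All proofs of Theorem 3.3 known to us start from two facts: the run never leaves the minimal sets, and each route has positive probability. Table I lists what each argument needs beyond these.

**TABLE I**
**Steps Needed in Addition to the Two Common Facts**

| Argument | Remaining steps |
|---|---|
| Infinitely visited sets [13] | A Borel–Cantelli argument, implicit in [13], that a possible step offered infinitely often is taken infinitely often; analysis of the sets visited infinitely often; passage from almost sure convergence to convergence in probability |
| Blocks of iterations [5], [7] | A horizon $L$ and a success probability $\delta$ valid for all sets; induction over blocks to obtain $(1-\delta)^j$; interpolation between multiples of $L$ |
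| Spectral radius [6] | A common horizon; a norm bound for a power of the transition matrix on the nonminimal sets; the spectral radius criterion |
| Transience [2] | The probability of never returning; the geometric law of the number of visits or a last-exit decomposition; a convergent series; a finite sum |
| Maximum principle, cf. [3] | The probability of never succeeding, as a function of the initial set; choice of a maximizer; the Markov property for this infinite-horizon event; continuity of probability |
| Theorem 3.3 | One inclusion of events; convergence of a bounded monotone sequence; a finite sum |

The proof of Theorem 3.3 treats each set separately and compares only two points in time. It does not iterate an estimate, vary the initial set, or consider an event involving infinitely many iterations. This is the sense in which it is simpler.

The shortest of the earlier arguments are themselves brief, so the saving over them is modest. The block argument also yields a geometric rate, which is not part of the theorem and which (3) does not display directly.

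## IV. Conclusion

For a finite decision space, a $k$-greedy preorder, and a fixed exhaustive mutation, the convergence of basic SPAM follows from the single inequality (3). Summing this inequality bounds the expected running time. Replacing the event "minimal" by the event "strictly better than $A$" extends the argument to heuristic mutation under either condition of Theorem 3.5. In particular, a strict test in line 5 is enough to preserve convergence however the heuristic uses the history of the run.

## Appendix

*Proof of Theorem 2.2:* Let $i(A,B)$ be the least index $j$ with $A\not\equiv^j B$, and let $i(A,B)=\ell$ if there is none. Condition 1) of Definition 2.1 excludes $i>i(A,B)$, and condition 2) excludes $i<i(A,B)$. For $i=i(A,B)$, condition 2) amounts to $A\preccurlyeq^i B$. Thus

$$
A\preccurlyeq_S B\iff A\preccurlyeq^{\,i(A,B)}B. \tag{4}
$$

Since $i(A,B)=i(B,A)$, one relation of the sequence decides both directions of the comparison. Reflexivity and totality are therefore inherited.

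For the refinement property, let $A\prec B$. Then $A\prec^h B$, so $i=i(A,B)$ satisfies $i\le h$ and $A\not\equiv^i B$. The hypothesis gives $A\preccurlyeq^i B$. Hence $A\prec^i B$, and (4) yields $A\prec_S B$.

For transitivity, let $A\preccurlyeq_S B\preccurlyeq_S C$ and put $i=\min\{i(A,B),i(B,C)\}$. Then $A\equiv^j C$ for all $j<i$. Moreover, $A\preccurlyeq^i B\preccurlyeq^i C$, because each of these two comparisons is either an indifference or the deciding comparison in (4). If $i<\ell$, at least one of them is strict, so $A\prec^i C$ by (1). If $i=\ell$, then $A\preccurlyeq^\ell C$. In both cases, Definition 2.1 gives $A\preccurlyeq_S C$. ■
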